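# A Linear Distributed Observer with Polynomially Many Rounds for Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear distributed observer is presented for a jointly observable, input-free, discrete-time linear system monitored by $m$ labeled agents that know $m$ and compute exactly in synchronous rounds. The directed neighbor graph is unknown. It is strongly connected and constant on each sampling interval, and may change arbitrarily between intervals. Each agent stores one vector of the system's dimension and uses only the sum of its neighbors' vectors. It is shown that $O(m^{20})$ rounds per interval, with signed scalar gains depending on $m$ alone, reproduce any centralized Luenberger observer exactly. With jointly designed output gains, every exponential rate and even finite-time convergence are thus obtained with a number of rounds independent of the system and the rate. The observer of Wang, Liu, Morse and Anderson can require factorially many rounds, and their number is unbounded even for two agents.

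## I. Introduction

The task of estimating the state of a linear system at every node of a network, when no single node can observe it, has received sustained attention. For a fixed strongly connected graph, joint observability is known to suffice [1]–[3], and discrete-time designs continue to be refined [4], [5]. Less is known about what simple linear estimators can do when the graph is unknown and changes.

The starting point here is the observer of Wang, Liu, Morse and Anderson [6], which builds on [7] and is developed further in [8]. Each of $m$ agents holds one vector in $\mathbb R^n$. Between two samples it updates this vector $q$ times, linearly, from the sum of its neighbors' vectors. Nothing else is exchanged. The main result of [6] is that any prescribed convergence rate is attained on every sequence of strongly connected graphs once $q$ is large enough. However, the required $q$ depends on the system and on the rate, it can grow factorially with $m$ (see §V-A), and finite-time convergence is not obtained.

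There are two established ways around these limitations. The first is to enlarge the estimators. Mitra, Richards, Bagchi and Sundaram [9] attach integer freshness indices to the estimates and use them to select a neighbor. They obtain any rate, or finite-time convergence, with one round per sample and under weaker connectivity assumptions. The second is finite-time consensus [10], [11], which is applied to observers in [12]. Its coefficients depend on the graph, and must be supplied or else learned by a nonlinear computation. For switching networks in continuous time, where high gain is available, see [13].

The purpose of this paper is to show that neither side information nor knowledge of the graph is needed. One list of $O(m^{20})$ scalar gains per agent makes a linear iteration, with no auxiliary memory, reach the exact average on *every* strongly connected directed graph. Substituted for the rounds of [6], it gives any rate, finite-time convergence, and an exact copy of any centralized Luenberger observer. To the author's knowledge, no polynomial bound was previously known for estimators of this form, nor for graph-independent exact averaging of this form. The result does not compete with [9] in the number of rounds. Unlike [6], it requires each agent to know $m$ and its own label.

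The tools come from complexity theory. Multiplication by commutators is due to Ben-Or and Cleve [14]. Borrowing occupied memory and restoring it afterwards is the idea of catalytic computation [15], which is applied to graph reachability in [16]. The isolation lemma [17] was applied to paths in [18], [19], and a product which turns isolation into an exact zero–one value appears in [20]. What is added here is a way to do all this when each register sits at a different vertex and can be reached only through unknown arcs.

The problem is stated in §II and the observer in §III. In §IV the main theorem is reduced to a statement about averaging, which is proved in §V. Two variants are treated in §VI.

### A. Transfers

Let $z\in\mathbb R^m$, and let $\mathcal I,\mathcal J$ be disjoint subsets of $\mathbf m=\{1,\dots,m\}$. The *transfer* $\langle\mathcal I\leftarrow\mathcal J;F\rangle$ is the map which replaces $z_{\mathcal I}$ by $z_{\mathcal I}+Fz_{\mathcal J}$ and changes nothing else. Composing transfers with the same $\mathcal I$ and $\mathcal J$ adds their matrices. If $\mathcal I,\mathcal J,\mathcal H$ are pairwise disjoint, then performing
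$$\langle\mathcal J\leftarrow\mathcal H;G\rangle,\quad\langle\mathcal I\leftarrow\mathcal J;F\rangle,\quad\langle\mathcal J\leftarrow\mathcal H;-G\rangle,\quad\langle\mathcal I\leftarrow\mathcal J;-F\rangle\tag{1}$$
in this order yields their *product* $\langle\mathcal I\leftarrow\mathcal H;FG\rangle$.

Next let $\delta_b$ be the $b$th unit vector and put $D=I+\delta_b\delta_b'$. If $U$ is invertible and $\delta_b'U=\delta_b'$, then $UDU^{-1}=I+U\delta_b\delta_b'$. Hence
$$D^{-1}UDU^{-1}=I+(U\delta_b-\delta_b)\delta_b'.\tag{2}$$
This is the transfer which adds $U_{vb}z_b$ to $z_v$ for every $v\ne b$.

## II. Problem

Agent $i\in\mathbf m$, where $m>1$, measures $y_i(\tau)$ at the event times $\tau T$, $\tau=0,1,\dots$, with
$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau),\qquad x\in\mathbb R^n.\tag{3}$$
Write $C$ and $y$ for the stacks of the $C_i$ and the $y_i$. The system is assumed *jointly observable*, meaning that $(C,A)$ is observable. Let $P_i$ be the orthogonal projection on the unobservable space $\mathcal V_i$ of $(C_i,A)$.

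During interval $\tau$, that is $[\tau T,(\tau+1)T)$, agent $i$ hears a set of neighbors $\mathcal N_i(\tau)$ which includes itself. The graph $\mathbb N(\tau)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(\tau)$. Except in §VI-B, the graph is assumed constant on each interval and strongly connected, as in [6]. The sequence of graphs is otherwise arbitrary and is unknown to the agents. Rounds are synchronous, and arithmetic and transmission are exact.

Given $\lambda\in(0,1)$, agent $i$ must form an estimate $x_i(\tau)$ whose error $e_i=x_i-x$ is $O(\lambda^\tau)$.

## III. The Observer

The estimator of agent $i$ is
$$x_i(\tau+1)=(A+K_iC_i)\bar x_i(\tau)-K_iy_i(\tau).\tag{4}$$
Here $\bar x_i(\tau)=z_i(q)$ is obtained during interval $\tau$ from $z_i(0)=x_i(\tau)$ by the *rounds*
$$z_i(k)=\alpha_i(k)z_i(k-1)+\beta_i(k)\sum_{j\in\mathcal N_i(\tau)}z_j(k-1),\qquad k=1,\dots,q.\tag{5}$$
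The observer of [6] is the case $\alpha_i=I-P_i$, $\beta_i=P_i/|\mathcal N_i(\tau)|$. Here the gains will be scalars fixed in advance. An agent need not know who its neighbors are, or how many it has.

**Theorem 1.** *There is an absolute constant $c$ such that for each $m>1$ there are an integer $q\le cm^{20}$ and rational gains $\alpha_i(k),\beta_i(k)$, determined by $m$ alone, with the following properties. They hold for every system and graph sequence as in §II and for all initial estimates.*

1. *For any $K_1,\dots,K_m$, all the $\bar x_i(\tau)$ equal a common vector $\hat x(\tau)$, and*
$$\hat x(\tau+1)=(A+KC)\hat x(\tau)-Ky(\tau),\qquad K=\tfrac1m[K_1\ \cdots\ K_m].\tag{6}$$
2. *If $A+KC$ has spectral radius less than $\lambda$, then $\max_i|e_i(\tau)|\le\kappa\lambda^\tau\max_i|e_i(0)|$, with $\kappa$ independent of the graph sequence.*
3. *If $A+KC$ is nilpotent, then $e_i(\tau)=0$ for all $i$ and all $\tau\ge n+1$.*

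*Gains $K_i$ satisfying 2 or 3 exist and can be computed from $(C,A)$.*

The $K_i$ in this theorem are designed jointly. The locally designed $K_i$ of [6] are treated in §VI-A.

## IV. The Error Model

The analysis rests on the following fact, in which the system plays no part.

**Proposition 1.** *For each $m>1$ there are $q=O(m^{20})$ and rational gains such that, on every strongly connected graph on $\mathbf m$, the rounds (5) give*
$$z_i(q)=\frac1m\sum_{j=1}^m z_j(0),\qquad i\in\mathbf m.$$

**Proof of Theorem 1:** With these gains, $\bar x_i(\tau)=\hat x(\tau)$, where $\hat x=\frac1m\sum_jx_j$. Averaging (4) over $i$ gives (6). By (3), (4) and (6),
$$e_i(\tau+1)=(A+K_iC_i)(A+KC)^\tau\,\frac1m\sum_je_j(0).$$
Statements 2 and 3 follow. Since $(C,A)$ is observable, $K$ can be chosen to assign the characteristic polynomial of $A+KC$ freely. ∎

The error model is therefore time-invariant, however the graph switches between intervals. Note also that (6) holds for arbitrary signals $y_i$, including noisy ones. In particular, $\hat x$ can be made the estimate of the centralized steady-state Kalman predictor whenever the latter exists.

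## V. Choosing $q$

It is first explained why ordinary averaging cannot give such a bound. The gains are then constructed. All constants implied by $O(\cdot)$ in this section and the next are absolute.

### A. Convex Gains

Let $m=n=2$ and $A=\mu I$ with $\mu>\lambda$, and let $\mathcal V_1,\mathcal V_2$ be lines at an angle $\phi\in(0,\pi/2]$. On $\mathcal V_1\oplus\mathcal V_2$, a round of [6] acts as
$$\frac12\begin{bmatrix}1&\cos\phi\\ \cos\phi&1\end{bmatrix}.$$
That observer therefore needs $\mu\cos^{2q}(\phi/2)\le\lambda$. Thus its $q$ is unbounded as $\phi\to0$ or $\lambda\to0$.

For the dependence on $m$, let $m\ge4$, $n=1$, $A=\mu>\lambda$, $C_1=1$, and $C_i=0$ for $i>1$. Take the constant strongly connected graph with $\mathcal N_1=\{1,m\}$ and $\mathcal N_i=\{i-1,\dots,m\}$ for $i>1$.

**Proposition 2.** *In this example, suppose that in each round agent 1 keeps its value, and every other agent takes a convex combination of its own value and the mean of its other neighbors' values. This includes the observer of [6]. If the errors are $O(\lambda^\tau)$ for all initial estimates, then*
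$$q\ge\big((m-2)!-1\big)\ln(\mu/\lambda).$$

**Proof of Proposition 2:** Put $\rho=1/(m-2)!$, $g_m=1$, and $g_i=1-\rho\,(m-i-1)!$ for $i<m$. Then $g\ge0$ and $g_1=0$. For $1<i<m$ and $l=m-i$, agent $i$ has $l+1$ other neighbors. The sum of $1-g_j$ over them is
$$\rho\Big(l!+\sum_{s=0}^{l-2}s!\Big)\le\rho\big(l!+(l-1)!\big)=(l+1)(1-g_i).$$
So their mean is at least $g_i$. The only other neighbor of agent $m$ has value $(1-\rho)g_m$. Each round is therefore a nonnegative matrix which maps $g$ to a vector no smaller than $(1-\rho)g$.

Starting from $e(0)=g$, the error $e_1$ stays zero and $e_m(\tau)\ge(\mu(1-\rho)^q)^\tau$. Hence $\mu(1-\rho)^q\le\lambda$. The claim follows from $-\ln(1-\rho)\le\rho/(1-\rho)$. ∎

### B. Programs

Since the gains are scalars, it is enough to treat scalar $z_i$. For $i\ne j$, let $a_{ij}=1$ if $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. Two *elementary operations* will be used.

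- A *scaling* multiplies each $z_i$ by a prescribed nonzero rational. It takes one round.
- A *listening* $(v,\mathcal J,\gamma)$, where $v\notin\mathcal J$ and $\gamma$ is rational, adds $\gamma\sum_{j\in\mathcal J}a_{vj}z_j$ to $z_v$.

A listening takes four rounds. In the first, agent $v$ uses $\alpha_v=1-\gamma/2$ and $\beta_v=\gamma/2$ while the others keep their values. In the second, the agents outside $\mathcal J\cup\{v\}$ change sign. These two rounds are then repeated, so that the contributions from outside $\mathcal J$ cancel.

A *program* is a list of elementary operations chosen without reference to the graph. Each operation is undone by one of the same kind, so each program has an inverse of the same length. A transfer, whose matrix may depend on the graph, has *cost at most $L$* if a single program of length at most $L$ performs it on every strongly connected graph. Such a program may use all the agents along the way.

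**Lemma 1.**

1. *If $\langle\mathcal I\leftarrow\mathcal J;F\rangle$ has cost at most $L$, then any rational multiple of it has cost at most $L+2$. Its restriction to the rows in $\mathcal I_0\subset\mathcal I$ has cost at most $2L+2$.*
2. *The cost of a sum of transfers is at most the sum of their costs. The cost of a product of two transfers is at most twice the sum of their costs.*
3. *If a program of length $L$ has a matrix $U$ with $\delta_b'U=\delta_b'$ on every strongly connected graph, then the transfer (2) has cost at most $2L+2$.*

**Proof of Lemma 1:** To multiply by $\gamma\ne0$, scale $z_{\mathcal I}$ by $1/\gamma$, perform the transfer, and scale back. To restrict, halve $z_{\mathcal I_0}$, perform the transfer, double $z_{\mathcal I_0}$, and perform the inverse transfer. Statements 2 and 3 follow from §I-A. ∎

### C. Counting Routes

A *schedule from $b$* is a list of *slots* $(v_t,\mathcal J_t)$, $t=1,\dots,\ell$, with $v_t\ne b$ and $v_t\notin\mathcal J_t$. Put $t_0=0$ and $v_0=b$. A *route to $v$* is a nonempty set of indices $t_1<\dots<t_p$ such that $v_{t_p}=v$ and
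$$v_{t_{s-1}}\in\mathcal J_{t_s}\cap\mathcal N_{v_{t_s}},\qquad s=1,\dots,p.$$
If a route visits a vertex twice, deleting the closed part leaves a smaller route with the same end. Thus a route to $v$ which is minimal under inclusion has fewer than $m$ elements.

The *full schedule* from $b$ consists of $m-1$ sweeps, each listing the slots $(v,\mathbf m\setminus\{v\})$ for all $v\ne b$. On a strongly connected graph it has a route to every $v\ne b$, obtained by following a shortest path at one arc per sweep.

**Lemma 2.** *Given a schedule from $b$ and rationals $\gamma_1,\dots,\gamma_\ell$, let $h_v$ be the sum of $\prod_{t\in R}\gamma_t$ over all routes $R$ to $v$. The transfer which adds $h_vz_b$ to $z_v$ for every $v\ne b$ has cost at most $2\ell+2$.*

**Proof of Lemma 2:** Let $U$ be the matrix of the listenings $(v_t,\mathcal J_t,\gamma_t)$, performed in order, and apply them to $\delta_b$. By induction, the $t$th listening adds to entry $v_t$ exactly the terms of the routes with last index $t$. So $U_{vb}=h_v$ for $v\ne b$. Entry $b$ is never changed, so statement 3 of Lemma 1 applies. ∎

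### D. An Exact Test

Lemma 2 carries a value across the network, but multiplies it by an unknown number. The next step replaces this number by zero or one.

Let $m\ge3$ and fix $i\ne j$. Put $\mathcal Z=\mathbf m\setminus\{i,j\}$ and $a=a_{ij}$, and let $r$ be the row vector $(a_{jk})_{k\in\mathcal Z}$. Rational multiples of $\langle i\leftarrow j;a\rangle$ and of $\langle j\leftarrow\mathcal Z;r\rangle$ are single listenings. For column vectors $u,w$ indexed by $\mathcal Z$, define $u\vee w=u+w-a(ru)w$. Then
$$1-ar(u\vee w)=(1-aru)(1-arw).\tag{7}$$

**Lemma 3.** *If $\langle\mathcal Z\leftarrow i;u\rangle$ and $\langle\mathcal Z\leftarrow i;w\rangle$ have cost at most $L$, then $\langle\mathcal Z\leftarrow i;u\vee w\rangle$ has cost at most $4L+16$.*

**Proof of Lemma 3:** Consider the following programs, each of length at most $L+4$:
$$X_\pm:\quad\langle j\leftarrow\mathcal Z;\mp2r\rangle,\ \ \langle\mathcal Z\leftarrow i;u/2\rangle,\ \ \langle j\leftarrow\mathcal Z;\pm2r\rangle,$$
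$$Y_\pm:\quad\langle i\leftarrow j;\pm2a\rangle,\ \ \langle\mathcal Z\leftarrow i;w/2\rangle,\ \ \langle i\leftarrow j;\mp2a\rangle.$$
The net effect of $X_\pm$ is to add $uz_i/2$ to $z_{\mathcal Z}$ and $\pm(ru)z_i$ to $z_j$. That of $Y_\pm$ is to add $wz_i/2\pm awz_j$ to $z_{\mathcal Z}$. Perform $X_+,Y_-,X_-,Y_+$ in this order. Then $z_i$ and $z_j$ end at their initial values, and $z_{\mathcal Z}$ gains
$$(u+w)z_i-aw\big(z_j+(ru)z_i\big)+awz_j=(u\vee w)z_i.\qquad∎$$

Use will be made of the isolation lemma [17], which reads as follows. *Let $\mathcal F$ be a nonempty family of subsets of a set with at most $M$ elements. Give the elements independent weights, uniform on $\{1,\dots,2M\}$. With probability at least $1/2$, exactly one member of $\mathcal F$ has least total weight.*

**Proposition 3.** *Let $b,i,j$ be distinct, and let $\sigma$ be a schedule from $b$ with at most $m^2$ slots. Let $\chi=1$ if $\sigma$ has a route to $i$ and $j$ has a neighbor in $\mathcal Z$, and let $\chi=0$ otherwise. Then $\langle i\leftarrow j;a\chi\rangle$ has cost $O(m^{16})$.*

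**Proof of Proposition 3:** Take four schedules with disjoint index sets: the full schedule from $i$, the full schedule from $j$, the schedule $\sigma$, and a second full schedule from $i$. Together they have at most $4m^2$ indices. Give each index a rational $\gamma_t$, and let $h^1,\dots,h^4$ be the corresponding route sums. By Lemmas 1 and 2, each of
$$\langle j\leftarrow i;h^1_j\rangle,\quad\langle b\leftarrow j;h^2_b\rangle,\quad\langle i\leftarrow b;h^3_i\rangle,\quad\langle\mathcal Z\leftarrow i;h^4_{\mathcal Z}\rangle$$
has cost $O(m^2)$. Three applications of (1) give in turn
$$\langle i\leftarrow j;h^3_ih^2_b\rangle,\qquad\langle\mathcal Z\leftarrow j;h^4_{\mathcal Z}h^3_ih^2_b\rangle,\qquad\langle\mathcal Z\leftarrow i;u\rangle,$$
where $u=h^4_{\mathcal Z}h^3_ih^2_bh^1_j$. The cost is still $O(m^2)$.

Let $\mathcal F$ be the family of unions of four routes, one from each schedule, ending respectively at $j$, at $b$, at $i$, and at a neighbor of $j$ in $\mathcal Z$. Such a union determines its four routes, so
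$$ru=\sum_{R\in\mathcal F}\prod_{t\in R}\gamma_t.\tag{8}$$
By strong connectivity, $\mathcal F$ is nonempty if and only if $\chi=1$.

Now give the indices weights $\omega(t)\in\{1,\dots,8m^2\}$ and set $\gamma_t=\xi^{\omega(t)}$. Then $u$ is a vector polynomial in $\xi$ of degree at most $32m^4$. By Lagrange interpolation, its coefficient $u^{(s)}$ of $\xi^s$ is a linear combination of its values at $\xi=1,\dots,32m^4+1$. The multipliers are rational and independent of the graph. Hence $\langle\mathcal Z\leftarrow i;u^{(s)}\rangle$ has cost $O(m^6)$.

By (8), $ru^{(s)}$ is the number of members of $\mathcal F$ of weight $s$. A member of least weight consists of minimal routes, so its weight lies between $1$ and $32m^3$.

Draw $2m^2$ weightings independently and uniformly. There are at most $2^{m^2-m}$ graphs. By the isolation lemma, the probability that some strongly connected graph with $\chi=1$ has a unique lightest member under none of these weightings is at most
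$$2^{m^2-m}\,2^{-2m^2}=2^{-m^2-m}.\tag{9}$$
Fix weightings for which this does not happen. List the vectors $u^{(s)}$, for all these weightings and all $1\le s\le32m^3$, as $u_1,\dots,u_N$, where $N=64m^5$. If $\chi=0$, then every $ru_l$ is zero. If $\chi=1$, then some $ru_l$ equals one.

Pad the list with zero vectors to a power of two, and combine it by $\vee$ along a balanced binary tree. Call the result $u^*$. By (7), and because $a\in\{0,1\}$,
$$aru^*=1-\prod_{l=1}^N(1-aru_l)=a\chi.\tag{10}$$
The tree has depth $\lceil\log_2N\rceil$. By Lemma 3, $\langle\mathcal Z\leftarrow i;u^*\rangle$ therefore has cost $O(N^2m^6)=O(m^{16})$.

Finally, (1) gives $\langle\mathcal Z\leftarrow j;u^*a\rangle$ and $\langle i\leftarrow\mathcal Z;ar\rangle$. By (10), their product is $\langle i\leftarrow j;a\chi\rangle$. ∎

### E. Transfers with Unit Gain

The test makes it possible to send a value along a spanning tree which no agent knows.

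**Proposition 4.** *For $m>1$ and $b\in\mathbf m$, the transfer which adds $z_b$ to every other entry has cost $O(m^{19})$. So does $\langle i\leftarrow b;1\rangle$ for each $i\ne b$.*

**Proof of Proposition 4:** For $m=2$ the graph is complete and one listening suffices. Let $m\ge3$, and relabel so that $b=1$. In the full schedule from 1, let $\mathcal S_t$ consist of vertex 1 and the vertices which have a route within the first $t$ slots. Thus $\mathcal S_0=\{1\}$, and $\mathcal S_t$ is obtained by adjoining $v_t$ to $\mathcal S_{t-1}$ if $v_t$ has a neighbor in $\mathcal S_{t-1}$. The last of these sets is $\mathbf m$.

Fix $t$ and put $i=v_t$. For $j\ne i$, let $\theta_{tj}=1$ if $i\notin\mathcal S_{t-1}$ and $j$ is the least element of $\mathcal N_i\cap\mathcal S_{t-1}$. Otherwise let $\theta_{tj}=0$. It will be shown that $\langle i\leftarrow j;\theta_{tj}\rangle$ has cost $O(m^{16})$.

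If $j=1$, then $\theta_{t1}=a_{i1}$ in the first sweep and $\theta_{t1}=0$ afterwards. At most one listening is needed.

If $j>1$, consider the schedule formed by the first $t-1$ slots followed by $(i,\{1,\dots,l\}\setminus\{i\})$. Let $\pi_l$ be the indicator that it has a route to $i$. This happens exactly when $i\in\mathcal S_{t-1}$ or $i$ has a neighbor in $\mathcal S_{t-1}$ with label at most $l$. Hence $\theta_{tj}=\pi_j-\pi_{j-1}$.

Let $\eta$ be the indicator that $j$ has a neighbor outside $\{i,j\}$. Suppose $\theta_{tj}=1$. Then $a_{ij}=1$, and $j$ has a route within the first $t-1$ slots. The predecessor of $j$ on that route lies in $\mathcal S_{t-1}\setminus\{j\}$, so it is not $i$. Thus $\eta=1$. It follows that in all cases
$$\theta_{tj}=a_{ij}\eta\pi_j-a_{ij}\eta\pi_{j-1}.\tag{11}$$
Proposition 3 applies to both terms, which gives the asserted cost.

Now perform all the transfers $\langle v_t\leftarrow j;\theta_{tj}\rangle$ in order of increasing $t$, and let $U$ be the resulting matrix. There are fewer than $m^3$ of them. Starting from $\delta_1$, the vector after slot $t$ is the indicator of $\mathcal S_t$, because a newly adjoined vertex receives the value 1 from exactly one neighbor. So $U\delta_1$ is the vector of ones. Also $\delta_1'U=\delta_1'$. Statement 3 of Lemma 1 gives the first claim, and restriction gives the second. ∎

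**Proof of Proposition 1:** Perform $\langle1\leftarrow b;1\rangle$ for $b=2,\dots,m$, so that agent 1 holds the sum. In one further round, agent 1 divides by $m$ and the others multiply by zero. Then add $z_1$ to every other entry. By Proposition 4 this takes $O(m^{20})$ rounds. ∎

The construction invokes Proposition 3 for fewer than $2m^4$ different tests. By (9), random weightings therefore give valid gains, for all strongly connected graphs at once, with probability at least $1-2^{-m}$. The rest of the construction takes time polynomial in $m$. Randomness is used only in this design step, and the observer itself is deterministic.

## VI. Two Variants

### A. Local Output Gains

As in [6], let agent $i$ choose $K_i$ from $(C_i,A)$ and $\lambda$ alone, so that the map induced by $A+K_iC_i$ on $\mathbb R^n/\mathcal V_i$ has spectral radius less than $\lambda$. Let $\nu$ be the least eigenvalue of $\sum_i(I-P_i)$, which is positive by joint observability.

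**Theorem 2.** *Under the assumptions of §II, let $p\ge2$ be an integer with $p-1>2m^2\nu^{-1}\ln(\|A\|_2/\lambda)$. With these $K_i$, the errors are $O(\lambda^\tau)$ for an observer (4)–(5) with $q=O(m^{20}p)$. Each gain of agent $i$ in (5) is a scalar independent of the system, or $I-P_i$, or $2P_i-I$.*

**Proof of Theorem 2:** Read indices cyclically. The update
$$z_i\leftarrow(I-P_i)z_i+P_iz_{i-1}\tag{12}$$
takes $O(m^{19})$ rounds. Indeed, multiply $z_i$ by $I-P_i$, and then do the following twice: add $z_{i-1}/2$ to $z_i$ by Proposition 4, and multiply $z_i$ by $2P_i-I$. Perform (12) for $i=1,\dots,m$, and run this cycle $p$ times.

The errors also obey (12), so the error model is time-invariant. The subspace $\mathcal V=\bigoplus_i\mathcal V_i$ is invariant. The updates (12) act as the identity on the quotient by $\mathcal V$, so the induced error map there has spectral radius less than $\lambda$.

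On $\mathcal V$, the $p$ cycles replace $e_i$ by $P_i\cdots P_1\Pi^{p-1}e_m$, where $\Pi=P_m\cdots P_1$. Moreover $A+K_iC_i$ agrees with $A$ on $\mathcal V_i$. The spectral radius on $\mathcal V$ is thus at most $\|A\|_2\|\Pi\|_2^{p-1}$.

For a unit vector $w_0$, put $w_i=P_iw_{i-1}$. Since $w_i\in\mathcal V_i$,
$$\nu\le\sum_i|w_0-w_i|^2\le m^2\sum_i|w_i-w_{i-1}|^2=m^2\big(1-|\Pi w_0|^2\big).$$
Hence $\|\Pi\|_2\le\exp(-\nu/(2m^2))$, and the choice of $p$ gives $\|A\|_2\|\Pi\|_2^{p-1}<\lambda$. ∎

### B. Intervals without Connectivity

Now allow the graph to change at any round and to be disconnected. Call an interval *good* if the graph is constant and strongly connected on it. On other intervals, the rounds of §V may destroy agreement among the agents. A second stored vector prevents this.

Let agent $i$ retain $x_i(\tau)$, start from $z_i(0)=0$, and use $\bar x_i(\tau)=x_i(\tau)+z_i(q)$ in (4). Suppose it can also tell its neighbors' estimates apart. It can then perform a third elementary operation, which adds to $z_i$ a rational multiple of
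$$d_{ij}=a_{ij}\big(x_j(\tau)-x_i(\tau)\big).$$

**Theorem 3.** *There is a program of this kind, determined by $m$ and taking $O(m^{20})$ rounds, with the following property. If $A+KC$ is nilpotent and the intervals $\tau_0,\dots,\tau_0+n$ are good, then $e_i(\tau)=0$ for all $i$ and all $\tau>\tau_0+n$, whatever the graph does at other times.*

**Proof of Theorem 3:** Consider a good interval. In the notation of Proposition 3, $\langle j\leftarrow i;ru^*\rangle$ has cost $O(m^{16})$. Apply (1) with $d_{ij}$ in the role of $z_{\mathcal H}$. This adds $(ru^*)d_{ij}$ to $z_j$, and by (10) that quantity equals $\chi d_{ij}$. A second application, with $\langle i\leftarrow j;a\rangle$, adds $a\chi d_{ij}$ to $z_i$ instead. By (11), $\theta_{tj}d_{ij}$ can therefore be added to $z_i$ at cost $O(m^{16})$. For $j=1$ at most one operation is needed.

For increasing $t$, with $i=v_t$, add $\theta_{tj}(z_j+d_{ij})$ to $z_i$ for every $j\ne i$. By induction, after slot $t$ one has $z_v=x_1-x_v$ for $v\in\mathcal S_t$ and $z_v=0$ otherwise. Then use Proposition 4 to add $-\frac1m\sum_{v>1}z_v$ to $z_1$, and afterwards to add $z_1$ to every other entry. The result is $z_v=\frac1m\sum_jx_j-x_v$ for all $v$.

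Thus every $\bar x_i$ is the exact average on a good interval. As in §IV, all errors vanish at $\tau_0+n+1$. From then on all $d_{ij}$ are zero, so $z$ stays zero on any graphs, and (4) keeps the errors at zero. ∎

## VII. Concluding Remarks

Under the assumptions of §II, and with agents that know $m$ and their labels, linear estimators of the form used in [6] need only polynomially many rounds per sample, whatever the system and the rate.

The result concerns what such estimators can do in principle. The exponent 20 has not been optimized and is too large for practical use. The gains also rely on cancellation, so errors committed during the rounds may be greatly amplified. Exact averaging on a directed cycle takes at least $m-1$ rounds, and the best exponent in Proposition 1 is not determined here. A deterministic polynomial-time construction of the gains is also left open.
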